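# Uniqueness and solution sets of nonlinear L¹ data fitting problems with small noise

Claude

*Autonomous unpublished manuscript*

We ask whether Tikhonov regularization with L¹ data fitting has a unique minimizer when the noise is small. The forward operator is assumed to be completely continuous and twice continuously differentiable with values in the continuous functions, and its derivative is assumed to be injective with dense range. The true solution satisfies a source condition, and the regularization parameter is fixed in the range of exact recovery. The answer then depends on a single quadratic form, which involves neither the data nor the regularization parameter. If the form is coercive, the minimizer is unique for all small noise. If it takes a negative value, then every nonempty compact subset of the real line is, up to a bi-Lipschitz map, the set of global minimizers for some data arbitrarily close to the exact data in the maximum norm. In the latter case, a small Huber parameter guarantees uniqueness if it exceeds a constant multiple of the noise level, and this order is sharp. Both cases occur for the recovery of a potential in an elliptic equation.

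## 1. Introduction

We study the set of global minimizers of

$$(\mathcal P)\qquad \min_{u\in U}\ \|S(u)-y^\delta\|_{L^1}+\frac\alpha2\|u-u_0\|_{L^2}^2 .$$

Here $\Omega\subset\mathbb R^d$ is bounded, open and connected, $U\subset L^2(\Omega)$ is the admissible set, $S:U\to C(\overline\Omega)$ is a nonlinear forward operator, and $y^\delta$ is a perturbation of $y^\dagger=S(u^\dagger)$. We also consider the smoothed problem

$$(\mathcal P_\beta)\qquad \min_{u\in U}\Big\{\mathcal J(u)\equiv\int_\Omega H_\beta(S(u)-y^\delta)\,dx+\frac\alpha2\|u-u_0\|_{L^2}^2\Big\},$$

where $H_\beta(s)=\max_{|p|\le1}(ps-\frac\beta2p^2)$ is the Huber function. The choice $\beta=0$ gives $(\mathcal P)$.

Clason and Jin [6, 7] developed a semi-smooth Newton method for these problems. Under a source condition and a smallness condition, they showed that $(\mathcal P)$ returns $u^\dagger$ for exact data and small $\alpha>0$. They introduced $\beta$ because they did not expect even local uniqueness for $(\mathcal P)$, and they obtained local uniqueness for $\beta>0$ from a second order hypothesis. Yet the L¹ norm alone cannot cause nonuniqueness, since $(\mathcal P)$ is strictly convex for linear $S$ and convex $U$. This raises a question. *Can arbitrarily small noise split the exactly recovered solution into several global minimizers? If so, what does the set of minimizers look like, and how large must $\beta$ be to prevent this?*

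The closest earlier results concern optimal control. Pighin [13] constructed targets for which a semilinear control problem has at least two global minimizers. Christof and Hafemeyer [5] proved nonuniqueness for every non-affine, weak-to-weak continuous operator between uniformly convex and uniformly smooth spaces. They choose both the target and $u_0$ freely, and they point out that their argument does not cover L¹ tracking. These results do not place the target near a given attainable state, and they do not determine the solution set. Sufficient conditions for uniqueness in least squares problems are given in [1, 4]. Nonuniqueness is also known for the convex L¹-TV model [3], whose penalty is not strictly convex. The theory of exact penalization and impulsive noise [2, 11] bounds the error of every minimizer but does not address their number.

Our answer is stated in terms of the source element $w$, defined by $u^\dagger-u_0=S'(u^\dagger)^*w$, and the form

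$$Q[h]=\|h\|_{L^2}^2-\langle w,S''(u^\dagger)(h,h)\rangle_{L^2}. \tag{1.1}$$

Under Assumptions (A1)–(A4) below, and for fixed $\alpha$ in the range of exact recovery, we prove the following.

- If $Q$ is coercive, the minimizer is unique for small noise and small $\beta\ge0$. In general, the solution set embeds in $\mathbb R^m$, where $m$ is the number of nonpositive eigenvalues of $Q$ (Theorem 3.1).
- If $Q$ takes a negative value, arbitrarily small noise can make the solution set of $(\mathcal P)$ a bi-Lipschitz copy of any nonempty compact subset of $\mathbb R$. It can thus consist of any finite number of points, or be a Cantor set or an arc (Theorem 4.4). This is our main result.
- For small $\beta>0$, the minimizer is unique whenever the L¹ noise level is at most $c\beta$ (Theorem 3.3). If $Q$ takes a negative value, smooth noise of amplitude $2\beta$ can destroy uniqueness (Theorem 4.2).

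As in [6], the model problem is the map $S:u\mapsto y$ given by

$$-\Delta y+uy=1\ \text{ in }\Omega,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega. \tag{1.2}$$

For a potential with one narrow inclusion, we compute the contrast at which uniqueness is lost.

*Remark 1.1.* We do not decide the borderline case in which $Q$ is semidefinite and has a kernel. The noise that we construct is small in the maximum norm but is not concentrated on a small set. We prove that such noise exists and make no claim that it is typical.

Section 2 states the assumptions and localizes the minimizers. Sections 3 and 4 treat uniqueness and nonuniqueness, and Section 5 applies the results to (1.2). An appendix verifies the assumptions for this problem.

## 2. Minimizers for small noise

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $X=L^2(\Omega)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the L¹ and maximum norms. Let $B_r$ be the closed ball in $X$ of radius $r$ about $u^\dagger$, and put $T=S'(u^\dagger)$. Minimizers are always global. We assume:

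**(A1)** $U$ is weakly closed and contains a ball $B_{r_0}$, and $u_n\rightharpoonup u$ in $U$ implies $S(u_n)\to S(u)$ in $C(\overline\Omega)$.

**(A2)** Near $u^\dagger$, the map $S$ is twice continuously Fréchet differentiable from $X$ to $C(\overline\Omega)$.

**(A3)** $T$ is injective, and every function in $C_c(\Omega)$ is a uniform limit of elements of its range. In particular, the range is dense in $L^1(\Omega)$.

**(A4)** $u^\dagger$ is the only $u_0$-minimum-norm solution of $S(u)=y^\dagger$ in $U$, and $u^\dagger-u_0=T^*w$ for some $w\in L^\infty(\Omega)$.

By (A3), $w$ is unique. Minimizers of $\mathcal J$ exist by (A1) and the direct method. We identify a bounded symmetric form with its operator, so that $Q[h]=\langle Qh,h\rangle$.

For $u\in U$ we abbreviate $h=u-u^\dagger$, $z=S(u)-y^\dagger$ and $\rho=S(u)-y^\delta$. By (A2) and (A4),

$$R(u):=\tfrac12\|u-u_0\|^2-\tfrac12\|u^\dagger-u_0\|^2-\langle w,z\rangle=\tfrac12Q[h]+o(\|h\|^2). \tag{2.1}$$

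With $p^\dagger=-\alpha w$, we have

$$\mathcal J(u)=\int_\Omega\big(H_\beta(\rho)-p^\dagger z\big)\,dx+\alpha R(u)+\tfrac\alpha2\|u^\dagger-u_0\|^2. \tag{2.2}$$

The three lemmas of this section are preparatory. The second inequality in (2.3) is a local form of the nonlinearity condition of Ito and Jin [12]. We obtain it from the usual compactness argument for Legendre forms [10].

**Lemma 2.1.** *The set $\mathcal C=\{Th,\ S''(u^\dagger)(h,k):\|h\|,\|k\|\le1\}$ is relatively compact in $C(\overline\Omega)$, and $I-Q$ is compact. Moreover, for all $h\in X$ and for all $u$ near $u^\dagger$, respectively,*

$$Q[h]\ge\tfrac34\|h\|^2-C\|Th\|_1^2,\qquad R(u)\ge\tfrac14\|h\|^2-C\|z\|_1^2. \tag{2.3}$$

*Proof.* The maps $h\mapsto Th$ and $h\mapsto S''(u^\dagger)(h,h)$ are limits of difference quotients of $S$, uniformly on bounded sets. By (A1), they therefore take weakly convergent sequences to uniformly convergent ones. Polarization gives the two compactness statements.

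If the first inequality failed, there would be unit vectors with $Q[h_n]<\frac34-n\|Th_n\|_1^2$. Then $Th_n\to0$, so $h_n\rightharpoonup0$ by injectivity. Hence $Q[h_n]\to1$, a contradiction. The second inequality follows from the first, from (2.1) and from $z=Th+O(\|h\|^2)$. □

We call $\alpha$ *admissible* if $\alpha\|w\|_\infty<1$ and $u^\dagger$ is the only minimizer of $(\mathcal P)$ for the data $y^\dagger$.

**Lemma 2.2.** *Every sufficiently small $\alpha>0$ is admissible. If $\alpha$ is admissible, $\|y^\delta-y^\dagger\|_1\le\delta$, and $\delta+\beta$ is small, then every minimizer of $\mathcal J$ satisfies*

$$\|u-u^\dagger\|^2+\|S(u)-y^\dagger\|_1\le C(\delta+\beta).$$

*Proof.* Let $\mathcal J^\dagger$ be the functional with exact data and $\beta=0$, and let $\alpha_1\|w\|_\infty<1$. By (2.2) and (2.3), there is a ball about $u^\dagger$ on which

$$\mathcal J^\dagger(u)-\mathcal J^\dagger(u^\dagger)\ge c\|z\|_1+\tfrac\alpha4\|h\|^2\qquad\text{for all }\alpha\le\alpha_1. \tag{2.4}$$

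Minimizers $u_\alpha$ of $\mathcal J^\dagger$ satisfy $\|u_\alpha-u_0\|\le\|u^\dagger-u_0\|$ and $\|S(u_\alpha)-y^\dagger\|_1\le C\alpha$. By (A1) and (A4), they converge to $u^\dagger$ as $\alpha\to0$, first weakly and then strongly. So (2.4) gives $u_\alpha=u^\dagger$ for small $\alpha$.

Now fix an admissible $\alpha$. Since $|\mathcal J-\mathcal J^\dagger|\le\delta+\beta|\Omega|/2$, minimizers of $\mathcal J$ minimize $\mathcal J^\dagger$ up to $2\delta+\beta|\Omega|$. As $\delta+\beta\to0$, they converge weakly to $u^\dagger$. Their penalty terms converge as well, so the convergence is strong. The estimate follows from (2.4). □

**From now on, (A1)–(A4) hold and $\alpha$ is fixed and admissible.** We put $\theta=1-\|p^\dagger\|_\infty>0$ and

$$L(u,p)=\langle p,S(u)-y^\delta\rangle+\tfrac\alpha2\|u-u_0\|^2 .$$

**Lemma 2.3.** *For each $\varepsilon>0$ there are $r\in(0,\varepsilon]$ and $\delta_0>0$ with the following property. If $\|y^\delta-y^\dagger\|_1+\beta\le\delta_0$, every minimizer $u$ lies in $B_r$ and has a multiplier $p$, that is,*

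$$p\in\partial H_\beta(\rho)\ \text{ a.e.},\qquad S'(u)^*p+\alpha(u-u_0)=0 .$$

*Every such multiplier satisfies $\|\partial_u^2L(v,p)-\alpha Q\|\le\varepsilon$ for all $v\in B_r$.*

*Proof.* By Lemma 2.2, $u$ is an interior point of $U$. The continuous convex function $k\mapsto\int H_\beta(\rho+S'(u)k)\,dx+\alpha\langle u-u_0,k\rangle$ differs from $\mathcal J(u+k)$ by a constant and $O(\|k\|^2)$. It is therefore minimal at $k=0$, and the convex chain rule yields $p$.

As the noise level and $\beta$ tend to zero, every weak-$\star$ limit $\bar p$ of multipliers satisfies $T^*\bar p=T^*p^\dagger$. Hence $\bar p=p^\dagger$ by (A3). It follows that $\langle p-p^\dagger,g\rangle\to0$ uniformly for $g\in\mathcal C$. The continuity of $S''$ at $u^\dagger$ completes the proof. □

## 3. Uniqueness

This section gives two conditions for uniqueness, one on $Q$ and one on $\beta$. Both rest on the same inequality. In the situation of Lemma 2.3, let $u_1,u_2$ be minimizers with residuals $\rho_1,\rho_2$. Let $p_1$ be a multiplier of $u_1$, and put $e=u_2-u_1$. Taylor's formula for $L(\cdot,p_1)$ gives

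$$0=\mathcal J(u_2)-\mathcal J(u_1)\ge\int_\Omega\big(H_\beta(\rho_2)-H_\beta(\rho_1)-p_1(\rho_2-\rho_1)\big)dx+\tfrac\alpha2Q[e]-\tfrac\varepsilon2\|e\|^2. \tag{3.1}$$

The integrand is nonnegative by convexity.

### 3.1. Size of the solution set

Let $P$ be the orthogonal projection onto the span of the eigenvectors of $Q$ with nonpositive eigenvalues. Its rank $m$ is finite by Lemma 2.1.

**Theorem 3.1.** *There are $\delta_0,C>0$ such that, if $\|y^\delta-y^\dagger\|_1+\beta\le\delta_0$, any two minimizers of $\mathcal J$ satisfy*

$$\|u_1-u_2\|\le C\|P(u_1-u_2)\| .$$

*Thus the solution set is bi-Lipschitz equivalent to a compact subset of $\mathbb R^m$. If $Q$ is coercive, it is a single point.*

*Proof.* We have $Q[e]\ge c\|e\|^2-C\|Pe\|^2$. Insert this in (3.1) with $\varepsilon=\alpha c/2$. The solution set is weakly compact, so its image under $P$ is compact. □

*Remark 3.2.* The smallness condition of [6, 8] requires $\|w\|$ times a Lipschitz constant of $S'$ to be less than one. It implies that $Q$ is coercive, so in our setting it already gives uniqueness for small noise without smoothing.

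By Lemma 2.3, the second order condition [6, (3.6)] holds at all minimizers for small noise and small $\beta$ if $Q$ is coercive. It fails at all of them if $Q$ takes a negative value. In that case no minimizer $u$ minimizes $L(\cdot,p)$ for its multiplier $p$, so the min-max form of $(\mathcal P_\beta)$ has no saddle point in the strict sense.

### 3.2. Regularized problem

The next result needs no sign condition on $Q$.

**Theorem 3.3.** *There are $\beta_0,c_0>0$ such that $(\mathcal P_\beta)$ has exactly one minimizer whenever $0<\beta\le\beta_0$ and $\|y^\delta-y^\dagger\|_1\le c_0\beta$.*

*Proof.* Let $\delta=\|y^\delta-y^\dagger\|_1\le\beta$. We first show that the residual of a minimizer mostly lies where $H_\beta$ is quadratic. The function

$$W(x,s)=H_1(s)-p^\dagger(x)s+\tfrac12p^\dagger(x)^2$$

is nonnegative and 2-Lipschitz in $s$. It vanishes at $s=p^\dagger(x)$ and is at least $\theta^2/2$ for $|s|\ge1$. By (2.2),

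$$\mathcal J(u)=\beta\int_\Omega W(x,\rho/\beta)\,dx+\alpha R(u)+\text{const}.$$

A minimizer satisfies $R(u)\ge-C\beta^2$ by (2.3) and Lemma 2.2. Comparing it with $u^\dagger+\beta k$, for fixed $k\in X$ and small $\beta$, gives

$$\int_\Omega W(x,\rho/\beta)\,dx\le2\|Tk-p^\dagger\|_1+C_k\beta+2\delta/\beta .$$

Given $\varepsilon>0$, use (A3) to choose $k$, and then choose $\beta_0$ and $c_0$, so that $|\{|\rho|>\beta\}|\le\varepsilon$ for every minimizer.

For two minimizers, let $E=\{|\rho_1|\le\beta,\ |\rho_2|\le\beta\}$. On $E$, the integrand in (3.1) equals $(\rho_2-\rho_1)^2/(2\beta)$. Since $|\Omega\setminus E|\le2\varepsilon$ and $\|\rho_2-\rho_1-Te\|_\infty\le C\varepsilon\|e\|$, we have

$$\|Te\|_1\le C\|\rho_2-\rho_1\|_{L^2(E)}+C\varepsilon\|e\|.$$

Now (2.3) and (3.1) yield

$$0\ge\Big(\frac1{2\beta}-C\Big)\|\rho_2-\rho_1\|_{L^2(E)}^2+\Big(\frac{3\alpha}8-C\varepsilon\Big)\|e\|^2 .$$

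For small $\varepsilon$ and $\beta_0$, this forces $e=0$. □

## 4. Nonuniqueness

For exact data, the kink of the L¹ norm dominates the negative directions of $Q$. Noise of the form $\pm\delta$ moves the kink away from $y^\dagger$. If its sign oscillates rapidly with the right local mean, then near $u^\dagger$ the functional resembles $L(\cdot,p^\dagger)$, whose Hessian at $u^\dagger$ is $\alpha Q$. We use this first to obtain two minimizers and then to prescribe the whole solution set.

### 4.1. Oscillating noise

The following lemma is a quantitative form of the classical approximation of relaxed controls by bang-bang controls [14].

Partition $\Omega$ into *cells*, its non-null intersections with the dyadic cubes of one generation. Let $\omega:\Omega\to[-1,1]$ be uniformly distributed on each cell. For example, on a cell $A$ we may take $\omega(x)=2|A\cap\{x':x_1'<x_1\}|/|A|-1$. For $\|a\|_\infty\le1$, let $\bar a$ be the cellwise mean of $a$, and define

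$$\sigma[a]=\operatorname{sgn}(\bar a-\omega).$$

**Lemma 4.1.** *Let $\|a\|_\infty,\|b\|_\infty\le1$, and let $g\in C(\overline\Omega)$ have oscillation at most $\eta$ on each cell. Then $\|\sigma[a]-\sigma[b]\|_1\le\|a-b\|_1$ and*

$$|\langle\sigma[a]-\sigma[b]-(a-b),g\rangle|\le2\eta\|a-b\|_1,\qquad|\langle\sigma[a]-a,g\rangle|\le4\eta|\Omega| .$$

*Proof.* On each cell, $\sigma[a]-\sigma[b]$ has one sign and has the same integral as $a-b$. This gives the first claim. Subtracting a constant from $g$ on each cell gives the second. The third is the case $b=-1$. □

We now show that the relation between $\beta$ and the noise level in Theorem 3.3 has the right order.

**Theorem 4.2.** *Suppose that $Q$ takes a negative value. For every sufficiently small $\delta>0$ and every $\beta\in[0,\delta/2]$, there is $\xi\in C^\infty(\overline\Omega)$ with $\|\xi\|_\infty\le\delta$ such that $(\mathcal P_\beta)$ with $y^\delta=y^\dagger+\xi$ has at least two minimizers.*

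*Proof.* All constants in this proof are independent of $\delta$ and $\beta$. Put

$$G(s)=\tfrac12\big(H_\beta(s+\delta)+H_\beta(s-\delta)\big)-H_\beta(\delta),\qquad D(s)=\tfrac12\big(H_\beta(s+\delta)-H_\beta(s-\delta)\big).$$

For $|s|\le\delta/2$ we have $G(s)=0$ and $D(s)=s$. For all $s$, convexity and the Lipschitz bound on $H_\beta$ give $|D(s)-s|\le G(s)\le|s|$ and $|D(s)|\le\delta$. If $\xi=-\delta a$ and $a$ takes only the values $\pm1$, then (2.2) shows that $\mathcal J(u)-\mathcal J(u^\dagger)$ equals

$$F(u,a):=\int_\Omega\big(G(z)+aD(z)-p^\dagger z\big)dx+\alpha R(u).$$

We first study $F$ for intermediate values of $a$.

*Lower bound.* By Lemma 2.1, there are a partition $A_1,\dots,A_n$ of $\Omega$ into cells and a radius $r$ such that $R(u)\ge-C\sum_i(\int_{A_i}z)^2$ on $B_r$. Indeed, $\|z\|_1$ exceeds $\sum_i|\int_{A_i}z|$ by at most $|\Omega|$ times the cellwise oscillation of $z$, and this oscillation can be made a small multiple of $\|h\|$.

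For $t\in\mathbb R^n$ with $|t|\le\tau\le\theta$, define

$$a_t=p^\dagger+\sum_it_i\mathbf 1_{A_i},\qquad\Lambda(u)=\Big(\int_{A_i}D(z)\,dx\Big)_{i=1}^n .$$

Then

$$F(u,a_t)\ge\theta\int G(z)-C\Big(\int G(z)\Big)^2+t\cdot\Lambda(u)-C|\Lambda(u)|^2 .$$

Since $\int G(z)\le Cr$, we may shrink $r$ to obtain

$$F(u,a_t)\ge t\cdot\Lambda(u)-C|\Lambda(u)|^2,\qquad|\Lambda(u)|\le\delta|\Omega|\qquad(u\in B_r). \tag{4.1}$$

*Upper bounds.* If $\|z\|_\infty\le\delta/2$, then $F(u,a_t)=\alpha R(u)+\sum_it_i\int_{A_i}z$. Let $Q[h_-]<0$, and test with $u^\dagger\pm c\delta h_-$ for a small fixed $c$. The average of the two values is at most $c^2\delta^2(\frac\alpha2Q[h_-]+C\tau+o(1))$ as $\delta\to0$. Fix $\tau$ so that $C\tau\le\frac\alpha4|Q[h_-]|$.

By (A3), the map $h\mapsto(\int_{A_i}Th)_i$ is onto $\mathbb R^n$. For $|t|=\tau$ we can therefore also test with $u^\dagger+c\delta h$, where $h$ is bounded and has image $-t/\tau$. For small $\delta$, the two tests give

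$$\inf_{B_r}F(\cdot,a_t)\le-2c_1\delta^2\quad(|t|\le\tau),\qquad\inf_{B_r}F(\cdot,a_t)\le-2c_2\delta\quad(|t|=\tau). \tag{4.2}$$

*Choice of the noise.* The set $\{D(z):u\in B_r\}$ is compact in $C(\overline\Omega)$. Take a fine partition in Lemma 4.1, and let $\xi_t$ be a mollification of $-\delta\sigma[a_t]$ with a small radius independent of $t$. Then $\|\xi_t\|_\infty\le\delta$, and $t\mapsto\xi_t$ is continuous into $L^1$. We can also arrange that $\mathcal J(u)-\mathcal J(u^\dagger)$ differs from $F(u,a_t)$ by at most $\frac12\min(c_1\delta^2,c_2\delta)$, for all $u\in B_r$ and $|t|\le\tau$.

Every minimizer $u$ for the noise $\xi_t$ lies in $B_r$ by Lemma 2.2. By (4.1) and (4.2), it satisfies $\Lambda(u)\ne0$. If $|t|=\tau$, it also satisfies $t\cdot\Lambda(u)\le-c_2\delta+C\delta^2<0$.

Suppose that the minimizer $u(t)$ is unique for every $t$. Then $u(t)$ is weakly continuous in $t$, and $\Lambda(u(t))$ is continuous by (A1). By Brouwer's theorem, the map $t\mapsto\tau\Lambda(u(t))/|\Lambda(u(t))|$ has a fixed point. At this point $|t|=\tau$ and $t\cdot\Lambda(u(t))>0$, a contradiction. □

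### 4.2. Prescribed solution sets

To obtain infinitely many minimizers, an approximation argument no longer suffices. We assemble the data from the states along a curve of parameters, in such a way that the functional is exactly constant on a prescribed part of the curve. The next lemma provides the direction of the curve.

For $x\in\Omega$, define $\ell_x\in X$ by $\langle\ell_x,h\rangle=(Th)(x)$. By Lemma 2.1, $\ell_x$ depends continuously on $x$. By (A3), $\ell_x$ and $\ell_{x'}$ are linearly independent for $x\neq x'$.

**Lemma 4.3.** *Suppose that $Q$ takes a negative value. There are distinct points $x_0,\dots,x_n\in\Omega$ with $n\ge0$, weights $\kappa_0,\dots,\kappa_n>0$ and $h_*\in X$ such that, with $\ell_j=\ell_{x_j}$ and $\varphi_j=\langle\ell_j,h_*\rangle$,*

(i) *$M=\alpha Q+\sum_{j=1}^n\kappa_j\ell_j\otimes\ell_j$ is invertible on $X$ and coercive on $N=\ell_0^\perp$;*

(ii) *$Mh_*=-\kappa_0\ell_0$, $\varphi_0=1$, and $\varphi_j\ne0$ for all $j$.*

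*Proof.* For a finitely supported measure $\mu\ge0$ on $\Omega$, put $M_\mu=\alpha Q+\int\ell_x\otimes\ell_x\,d\mu$.

*Step 1: reduction to one negative direction.* By (2.3) and the equicontinuity of $\mathcal C$, there is a finite set of points such that $M_\mu$ is coercive when all of them carry large weights. For small weights, $M_\mu$ takes a negative value. Since $M_\mu$ is a finite rank perturbation of a coercive operator, it is invertible outside the zero set of a nonzero polynomial in the weights.

Pass from generic small weights to generic large weights, changing one weight at a time, so that all intermediate operators are invertible. Let $x_0$ be the point at whose step the operator becomes coercive. Just before this step, the operator takes a negative value and is coercive on $N=\ell_{x_0}^\perp$. Deleting the weight at $x_0$ preserves both properties. Call the resulting measure $\mu_0$.

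*Step 2: no point is a common zero.* For finitely supported $\mu\ge\mu_0$, let $h_\mu$ minimize $M_\mu[h]$ subject to $\langle\ell_{x_0},h\rangle=1$, and put $\varphi_\mu=Th_\mu$. With $\Pi$ the orthogonal projection onto $N$, define

$$g_\mu(x,x')=\langle\Pi\ell_x,(\Pi M_\mu|_N)^{-1}\Pi\ell_{x'}\rangle .$$

Both $\varphi_\mu(x)$ and $g_\mu(x,x')$ are real analytic in the weights. Differentiating $\Pi M_\mu h_\mu=0$ shows that the derivative of $\varphi_\mu(x)$ with respect to the weight at $x'$ is $-g_\mu(x,x')\varphi_\mu(x')$.

Let $O$ be the set of $x\in\Omega$ such that $\varphi_\mu(x)\ne0$ for some $\mu\geq\mu_0$. It is open and contains $x_0$. If $x\notin O$ and $x'\in O$, then $g_\mu(x,x')\varphi_\mu(x')=0$ for all $\mu\ge\mu_0$. Analyticity on the segment from $\mu_0$ to a measure with $\varphi_\mu(x')\ne0$ gives $g_{\mu_0}(x,x')=0$.

Suppose that $O\ne\Omega$. Since $\Omega$ is connected, some $x\in\Omega\setminus O$ lies in the closure of $O$. Then $g_{\mu_0}(x,x)=0$, so $\ell_x$ is a multiple of $\ell_{x_0}$. This is impossible, and hence $O=\Omega$.

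*Step 3: choice of the weights.* For each $x\in\operatorname{supp}\mu_0$, choose a measure $\mu\ge\mu_0$ with $\varphi_\mu(x)\ne0$. By analyticity, the convex hull of these measures and $\mu_0$ contains measures $\mu$ arbitrarily close to $\mu_0$ for which $\varphi_\mu$ has no zero on $\operatorname{supp}\mu_0$. If $\mu$ is close enough, $M_\mu$ still takes a negative value, and so $M_\mu[h_\mu]<0$.

Put $h_*=h_\mu$. Delete from $\mu$ any atom at $x_0$ and all atoms at zeros of $\varphi_\mu$. The remaining measure still dominates $\mu_0$. Its operator $M$ is therefore coercive on $N$, and it satisfies $Mh_*=-\kappa_0\ell_0$ with $\kappa_0=-M[h_*]>0$.

Finally, $Mk=0$ implies $\kappa_0\langle\ell_0,k\rangle=-\langle h_*,Mk\rangle=0$, and then $k=0$ by coercivity on $N$. Since $M-\alpha I$ is compact, $M$ is invertible. □

**Theorem 4.4** (prescribed solution sets)**.** *Suppose that $Q$ takes a negative value, and let $K\subset\mathbb R$ be nonempty and compact. For every $\delta>0$ there is $y^\delta\in L^\infty(\Omega)$ with $\|y^\delta-y^\dagger\|_\infty\le\delta$ such that the set of minimizers of $(\mathcal P)$ is the image of $K$ under a bi-Lipschitz map.*

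*Proof.* We may assume that $K\subset[-1,1]$, and we may decrease $\delta$. Parameters are chosen in the order $\varepsilon,A_j,r,\tau,\delta,\eta$. The constants $c$, $C$ and those in $O(\cdot)$ depend on the objects of Lemma 4.3, but not on these parameters.

*Step 1: a curve of critical points.* Let $\varepsilon>0$ be small. Choose disjoint dyadic cubes $A_j\subset\Omega$ with $x_j\in\overline{A_j}$ and $\|\ell_x-\ell_j\|\le\varepsilon$ on $A_j$. Put $A=\bigcup_jA_j$ and $\chi_j=\mathbf 1_{A_j}/|A_j|$, and define

$$a(v,t)=p^\dagger+\kappa_0t\chi_0+\sum_{j=1}^n\kappa_j\langle\ell_j,v-u^\dagger\rangle\chi_j .$$

Choose $r\le\varepsilon$ so that, for $v\in B_r$ and $|t|\le r$,

$$\|a(v,t)\|_\infty\le1,\qquad\|S'(v)-T\|\le\varepsilon,\qquad\|S''(v)-S''(u^\dagger)\|\le\varepsilon .$$

Set $\tau=r/(4\|h_*\|+4)$. In Lemma 4.1, take a partition that refines the cubes $A_j$ and on whose cells the functions in $\mathcal C$ oscillate by at most $\eta\le\varepsilon\tau$. Since $\|a(v,t)-p^\dagger\|_1\le Cr$, the lemma gives

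$$\partial_u^2L(u,\sigma[a(v,t)])=\alpha Q+O(\varepsilon)\qquad(u,v\in B_r,\ |t|\le\tau). \tag{4.3}$$

Consider $\Phi(v,t)=S'(v)^*\sigma[a(v,t)]+\alpha(v-u_0)$. Write $a=a(v,t)$ and $a'=a(v',t')$. Then

$$\Phi(v,t)-\Phi(v',t')=\big[(S'(v)-S'(v'))^*\sigma[a]+\alpha(v-v')\big]+S'(v')^*(\sigma[a]-\sigma[a']).$$

We estimate the bracket by (4.3). By Lemma 4.1, the last term equals $T^*(a-a')+O(\varepsilon\|a-a'\|_1)$. Since $T^*\chi_j=\ell_j+O(\varepsilon)$, we obtain

$$\Phi(v,t)-\Phi(v',t')=M(v-v')+\kappa_0(t-t')\ell_0+O\big(\varepsilon\|v-v'\|+\varepsilon|t-t'|\big).$$

Moreover, $\Phi(u^\dagger,0)=T^*(\sigma[p^\dagger]-p^\dagger)=O(\eta)$.

For $|t|\le\tau$, the map $v\mapsto v-M^{-1}\Phi(v,t)$ thus has Lipschitz constant $O(\varepsilon)$ on $B_r$ and sends $u^\dagger$ to $u^\dagger+th_*+O(\varepsilon\tau)$. It is therefore a contraction of $B_r$. Its fixed point $v_t$ satisfies

$$\Phi(v_t,t)=0,\qquad v_0-u^\dagger=O(\eta),\qquad v_t-v_s=(t-s)(h_*+O(\varepsilon)). \tag{4.4}$$

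In particular, $t\mapsto v_t$ is bi-Lipschitz, and $v_t$ is a critical point of $L(\cdot,p_t)$ for $p_t=\sigma[a(v_t,t)]$.

*Step 2: switching times.* Put $Y(t,x)=S(v_t)(x)$, and write $a(v_t,t)=p^\dagger+\sum_jb_j(t)\chi_j$. By (4.4), and because $\varphi_j\neq0$, we have for $x\in A_j$

$$Y(t,x)-Y(s,x)=\varphi_j(1+O(\varepsilon))(t-s),\qquad b_j(t)-b_j(s)=\kappa_j\varphi_j(1+O(\varepsilon))(t-s). \tag{4.5}$$

Outside $A$, we have $p_t=p_0$ for all $t$. On $A_j$, the function $t\mapsto p_t(x)$ changes sign at most once. Hence there is a measurable $\vartheta:A\to[-\tau,\tau]$ such that

$$p_t(x)=\operatorname{sgn}\varphi_j\cdot\operatorname{sgn}(t-\vartheta(x))\qquad\text{for }|t|<\tau\text{ and a.e. }x\in A_j .$$

Since $\int_{A_j}(p_t-p_s)\,dx=b_j(t)-b_j(s)$, the image under $\vartheta$ of Lebesgue measure on $A_j$ has, on $(-\tau,\tau)$, the density

$$\tfrac12\kappa_j|\varphi_j|(1+O(\varepsilon)). \tag{4.6}$$

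*Step 3: a flat valley.* Define auxiliary data by

$$y^\flat(x)=Y(\vartheta(x),x)\ \text{ on }A,\qquad y^\flat=y^\dagger-\delta p_0\ \text{ on }\Omega\setminus A .$$

Let $L^\flat$ be $L$ with $y^\flat$ in place of $y^\delta$. We have

$$L^\flat(v_t,p_t)-L^\flat(v_s,p_s)=\big[L^\flat(v_t,p_s)-L^\flat(v_s,p_s)\big]+\langle p_t-p_s,Y(t,\cdot)-y^\flat\rangle .$$

The bracket is $O(|t-s|^2)$ because $v_s$ is critical. The function $p_t-p_s$ is supported where $\vartheta$ lies between $s$ and $t$, so the last term is $O(|t-s|^2)$ by (4.5) and (4.6). Hence $L^\flat(v_t,p_t)$ is a constant $m^\flat$ for $|t|<\tau$.

Next, let $u=v_t+h\in B_r$ with $h\in N$. Put $t_j=t+\langle\ell_j,h\rangle/\varphi_j$, so that $t_0=t$, and suppose that all $|t_j|<\tau$. Let $\tilde p$ equal $p_{t_j}$ on $A_j$ and $p_0$ outside $A$. By (4.3),

$$L^\flat(u,p_t)=m^\flat+\tfrac\alpha2Q[h]+O(\varepsilon\|h\|^2).$$

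At points of $A_j$ where $\tilde p\ne p_t$, the time $\vartheta$ lies between $t$ and $t_j$. There we have $\tilde p-p_t=2\operatorname{sgn}(\varphi_j(t_j-\vartheta))$ and

$$S(u)-y^\flat=\langle\ell_j,h\rangle-\varphi_j(\vartheta-t)+O(\varepsilon\|h\|)=\varphi_j(t_j-\vartheta)+O(\varepsilon\|h\|).$$

Integration with the density (4.6) gives

$$\int_{A_j}(\tilde p-p_t)(S(u)-y^\flat)\,dx=\tfrac12\kappa_j\langle\ell_j,h\rangle^2+O(\varepsilon\|h\|^2).$$

We sum over $j$ and use Lemma 4.3(i). For small $\varepsilon$,

$$L^\flat(u,\tilde p)=m^\flat+\tfrac12M[h]+O(\varepsilon\|h\|^2)\ge m^\flat+c\|h\|^2. \tag{4.7}$$

We now fix $\varepsilon$, and with it $A_j$, $r$ and $\tau$.

*Step 4: the data.* Put $K'=c\delta K$ and require $\eta\le c\delta$. By (4.4), for small $c$ and $\delta$ we have $K'\subset(-\tau,\tau)$ and

$$\|S(v_t)-y^\dagger\|_\infty<\delta\qquad(t\in K'). \tag{4.8}$$

For each $j$, define a nondecreasing map $\pi_j:[-\tau,\tau]\to K'$ as follows. It is the identity on $K'$. It equals $\min K'$ to the left of $K'$ and $\max K'$ to the right. In each bounded gap $(s',s'')$ of $K'$, it jumps from $s'$ to $s''$ at a point to be chosen below. Set

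$$y^\delta(x)=Y(\pi_j(\vartheta(x)),x)\ \text{ on }A_j,\qquad y^\delta=y^\dagger-\delta p_0\ \text{ on }\Omega\setminus A .$$

Then $\|y^\delta-y^\dagger\|_\infty\le\delta$ by (4.8).

Let $\psi_j(t)=\int_{A_j}p_t(y^\flat-y^\delta)\,dx$. For $-\tau<s<t<\tau$,

$$\psi_j(t)-\psi_j(s)=2\int_{A_j\cap\{s<\vartheta<t\}}\operatorname{sgn}\varphi_j\,\big(Y(\vartheta(x),x)-Y(\pi_j(\vartheta(x)),x)\big)\,dx .$$

By (4.5), the integrand has the sign of $\vartheta-\pi_j(\vartheta)$. In a gap $(s',s'')$, the difference $\psi_j(s'')-\psi_j(s')$ depends continuously on the jump point. It is negative if the jump is at $s'$ and positive if it is at $s''$. We choose the jump point so that it vanishes.

The integrand is zero where $\vartheta\in K'$, so $\psi_j$ now has a constant value $\psi_j^*$ on $K'$. The sign of the integrand and (4.6) show that $\psi_j>\psi_j^*$ on $(-\tau,\tau)\setminus K'$. Put $m^*=m^\flat+\sum_j\psi_j^*$.

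*Step 5: the minimizers.* Let $t\in K'$. We claim that

$$p_t\,(S(v_t)-y^\delta)=|S(v_t)-y^\delta|\quad\text{a.e.}$$

Outside $A$, this follows from (4.8). On $A_j$, it follows from (4.5), because $t-\pi_j(\vartheta)=\pi_j(t)-\pi_j(\vartheta)$ is zero or has the sign of $t-\vartheta$. Therefore $\mathcal J(v_t)=L(v_t,p_t)=m^*$.

Now let $u$ be any minimizer. Lemma 2.2 gives $\|u-u^\dagger\|\le C\sqrt\delta$, and (4.4) gives $\langle\ell_0,v_t-u^\dagger\rangle=t(1+O(\varepsilon))+O(\eta)$. By the intermediate value theorem, there is $t$ with $|t|\le C\sqrt\delta$ and $h=u-v_t\in N$. Moreover, $\|h\|\le C\sqrt\delta$. For small $\delta$, we thus have $u\in B_r$ and $|t_j|<\tau$ for all $j$, so (4.7) applies. Since $|\tilde p|\le1$,

$$m^*\ge\mathcal J(u)\ge L(u,\tilde p)=L^\flat(u,\tilde p)+\sum_j\psi_j(t_j)\ge m^\flat+c\|h\|^2+\sum_j\psi_j(t_j).$$

This forces $h=0$ and $t=t_0\in K'$. Hence $\min\mathcal J=m^*$, and the set of minimizers is exactly $\{v_t:t\in K'\}$. □

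Together with Theorem 3.1, this gives a complete description when there is one negative direction.

**Corollary 4.5.** *Suppose that $Q$ has one negative eigenvalue, counted with multiplicity, and no kernel. For every sufficiently small $\delta>0$, the solution sets of $(\mathcal P)$ with $\|y^\delta-y^\dagger\|_1\le\delta$ are, up to bi-Lipschitz equivalence, exactly the nonempty compact subsets of $\mathbb R$.*

## 5. Example

We return to (1.2), with $u_0=0$ and the constraint $u\ge\underline u$ for a constant $\underline u\in(0,1)$. Let $d\le3$, and let $\Omega$ be of class $C^{1,1}$, or an interval if $d=1$. We write $A_u=-\Delta+u$ with Neumann boundary conditions.

Appendix A shows that the preceding results apply to $u^\dagger=1+s$ for every nonnegative $s\in C_c^\infty(\Omega)$, and that

$$Q[h]=\|h\|^2+2\Big\langle\frac{u^\dagger}{y^\dagger}h,\ A_{u^\dagger}^{-1}(y^\dagger h)\Big\rangle. \tag{5.1}$$

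Consider an inclusion of width $\lambda$ and L² norm $\gamma$ at a point $x_*\in\Omega$,

$$s_\lambda(x)=\gamma\lambda^{-d/2}\zeta\big((x-x_*)/\lambda\big),\qquad0\le\zeta\in C_c^\infty(\mathbb R^d),\quad\|\zeta\|_{L^2}=1 .$$

Let $(\mu_k,e_k)$ be the orthonormal eigenpairs of $A_1$, and define

$$\gamma_*=\Big(\sum_k\frac{e_k(x_*)^2}{\mu_k(\mu_k+2)}\Big)^{-1/2}.$$

**Proposition 5.1.** *Let $u^\dagger=1+s_\lambda$, where $\gamma\neq\gamma_*$ is fixed and $\lambda$ is sufficiently small. If $\gamma<\gamma_*$, then $Q$ is coercive. If $\gamma>\gamma_*$, then $Q$ has exactly one negative eigenvalue and no kernel.*

*Proof.* We have $A_{u^\dagger}^{-1}-A_1^{-1}=-A_1^{-1}s_\lambda A_{u^\dagger}^{-1}$. By (A.1) below, the operators $s_\lambda A_{u^\dagger}^{-1}$ are uniformly bounded on $L^2$, and their values are supported in shrinking balls. Since $A_1^{-1}:L^2\to C(\overline\Omega)$ is compact, $A_{u^\dagger}^{-1}\to A_1^{-1}$ in the norm of operators from $L^2$ to $C(\overline\Omega)$. In particular, $y^\dagger\to1$ uniformly.

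Define $g$ by $\langle g,h\rangle=(A_1^{-1}h)(x_*)$, and put $E=I+2A_1^{-1}$. The functions $A_1^{-1}h$ with $\|h\|\le1$ are equicontinuous, so (5.1) becomes

$$Q[h]=\langle Eh,h\rangle+2\langle s_\lambda,h\rangle\langle g,h\rangle+o(1)\|h\|^2\qquad(\lambda\to0).$$

Substitute $k=E^{1/2}h$, and put $\tilde s=E^{-1/2}s_\lambda$ and $\tilde g=E^{-1/2}g$. In the variable $k$, the main part is a perturbation of the identity of rank at most two. Its eigenvalues are $1$ and

$$1+\langle\tilde s,\tilde g\rangle\pm\|\tilde s\|\|\tilde g\|.$$

Since $s_\lambda\rightharpoonup0$ and $I-E^{-1}$ is compact, we have $\langle\tilde s,\tilde g\rangle\to0$ and $\|\tilde s\|\to\gamma$. Expansion in the $e_k$ gives $\|\tilde g\|=1/\gamma_*$. The two eigenvalues therefore tend to $1\pm\gamma/\gamma_*$, which proves both claims. □

For $\Omega=(-1,1)$ and $x_*=0$, the Green functions of $A_1$ and $A_3$ give

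$$\gamma_*^{-2}=\frac14\Big(\coth1-\frac{\coth\sqrt3}{\sqrt3}\Big),\qquad\gamma_*\approx2.39 .$$

For a narrow inclusion on either side of this threshold, $u^\dagger$ is recovered exactly from exact data once $\alpha$ is small. Below the threshold, the minimizer remains unique under small noise. Above it, Corollary 4.5 applies, although $S$ is injective and analytic near $u^\dagger$.

## 6. Conclusion

Under (A1)–(A4), and apart from the borderline case, the sign of $Q$ decides whether L¹ data fitting in the range of exact recovery is uniquely solvable for all small noise. When $Q$ takes a negative value, decreasing $\alpha$ does not help, and the solution set can be a copy of any nonempty compact subset of the line. A small Huber parameter restores uniqueness for all noise of a given level when it exceeds a constant multiple of that level, but not when it is much smaller. A continuation that drives $\beta$ to zero for fixed noisy data thus eventually leaves the range in which uniqueness is guaranteed.

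Three questions remain open: the semidefinite case, which higher-dimensional solution sets occur when $m\ge2$, and whether noise supported on a set of small measure can have the same effect.

## A. Verification of assumptions for the model problem

Let $H^2_N=\{y\in H^2(\Omega):\partial_\nu y=0\}$. We use the $W^{2,q}$ regularity of the Neumann problem on $C^{1,1}$ domains for $1<q<\infty$ [9, Chap. 2], and the compact embedding $H^2\subset C(\overline\Omega)$ for $d\le3$.

*Assumptions (A1) and (A2).* For $u\in L^2$ and every $\varepsilon>0$, we have $\|uy\|\le\|u\|(\varepsilon\|y\|_{H^2}+C_\varepsilon\|y\|)$. Hence $A_u:H^2_N\to L^2$ is Fredholm of index zero. For $u\ge\underline u$, coercivity gives $\underline u\|y\|\le\|A_uy\|$. So $A_u$ is invertible and

$$\|y\|_{H^2}\le C\|A_uy\|, \tag{A.1}$$

where $C$ depends only on $\Omega$, $\underline u$ and a bound for $\|u\|$. By a Neumann series, (A.1) also holds on a small ball $B_{r_0}$, and $S(u)=A_u^{-1}1$ is analytic there.

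Take $U=\{u\ge\underline u\}\cup B_{r_0}$, which is weakly closed. If $u_n\rightharpoonup u$ in $U$, then $S(u_n)$ is bounded in $H^2$. Each of its uniform limit points solves $A_uy=1$. This proves (A1) and (A2).

*Assumptions (A3) and (A4).* The maximum principle gives $y^\dagger\ge1/\|u^\dagger\|_\infty$, and differentiation gives

$$Th=-A_{u^\dagger}^{-1}(y^\dagger h),\qquad S''(u^\dagger)(h,h)=-2A_{u^\dagger}^{-1}(h\,Th).$$

Thus $T$ is injective with range $H^2_N\supset C_c^\infty(\Omega)$, which proves (A3).

The equation $S(u)=y^\dagger$ has the single solution $u=(1+\Delta y^\dagger)/y^\dagger$. Since $y^\dagger\in C^1(\overline\Omega)$, $\Delta y^\dagger$ is bounded, and $u^\dagger=1$ near $\partial\Omega$, we have

$$u^\dagger/y^\dagger\in H^2_N,\qquad w:=-A_{u^\dagger}(u^\dagger/y^\dagger)\in L^\infty(\Omega).$$

Then $T^*w=-y^\dagger A_{u^\dagger}^{-1}w=u^\dagger$, which proves (A4). Inserting $w$ in (1.1) gives (5.1).

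*The constraint.* By Lemma 2.3, minimizers over $U$ for small noise and small $\beta$ satisfy $\alpha u=S(u)A_u^{-1}p$ with $|p|\le1$. By (A.1), they lie in a compact subset of $C(\overline\Omega)$. They converge to $u^\dagger$ in $L^2$ as the noise and $\beta$ tend to zero, and hence uniformly. Since $u^\dagger\ge1>\underline u$, they eventually satisfy $u\ge\underline u$. The minimizers over $U$ and over $\{u\ge\underline u\}$ then coincide.
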